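# An Exact Criterion for Double Robustness in Proximal Difference-in-Differences with Convex Bridge Models

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can recover the long-term untreated mean of a trial population through two proximal bridge functions. The proximal doubly robust (PDR) estimator of Park et al. (2026) is consistent if both fitted bridges converge and one of the limits is correct. We determine how far this guarantee can be extended. We consider symmetric convex bridge models built from closed bounded layers, and continuous proxies whose density is bounded above and away from zero. Our necessity results also use a condition on covariates that is automatic when there are none. A model has *compact type* if its layers are compact, and *bounded type* if it lies within a bounded distance of a finite-dimensional space. We prove that a pointwise consistent doubly robust estimator exists if and only if both models have compact type or both have bounded type. Otherwise every estimator has unbounded worst-case asymptotic error, even when each model alone admits a consistent estimator. The criterion extends to any finite collection of models. We also prove that the PDR guarantee for arbitrary convergent learners can be supplemented by consistency under a further bridge model exactly when that model has bounded type. One construction attains every feasible case, and it equals PDR with probability tending to one under the usual product-rate condition.

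## 1 Introduction

### 1.1 Background

When the control arm of a randomized controlled trial (RCT) crosses over to treatment, its untreated long-term outcome is no longer observed. Park et al. (2026) recover the mean of this outcome from external controls (EC), allowing for latent confounding and for drift between the studies. Their method uses a trend bridge $d$ and a source bridge $q$, each defined by an integral equation. Their main result, Theorem 4.2, states that the PDR estimator is consistent when one fitted bridge is consistent. When both are consistent and a product-rate condition holds, the estimator is asymptotically normal.

An analyst rarely knows that a fitted bridge is consistent. More often the available knowledge is that $d$ is smooth, or that $q$ does not exceed a known bound. One might expect that two such assumptions, each sufficient by itself, can always be merged into an estimator that is consistent when either holds. We show that this expectation is false in proximal problems, and we give the exact condition under which it is true.

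### 1.2 Related Work and Limitations

Table 1 compares the closest results.

**Doubly robust proximal estimation.** Miao et al. (2018) established proximal identification, and Cui et al. (2024) derived the doubly robust score. Kallus et al. (2021) bound the error of minimax estimators over function classes of controlled complexity. They also show that the causal estimate can be consistent when the bridge estimates are not. We use their kernel loss and that observation. Bennett et al. (2023) obtain asymptotic normality when both bridges lie in classes of controlled complexity and either one satisfies a source condition. These results give sufficient conditions.

**Existence of robust procedures.** Robins and Rotnitzky (2001) and Ying (2024) study when doubly robust *estimating functions* exist. Han and Wang (2013) combine several parametric working models. In our problem a doubly robust estimating function always exists. The question is whether any *estimator* delivers the corresponding guarantee.

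**Limits of inference in inverse problems.** Smucler et al. (2025) rule out uniformly consistent estimation when the operator can be arbitrarily weak. Graham and Rotnitzky (2026) show that the target is Hellinger discontinuous when both equations are ill-posed, and that a norm bound restores continuity. Regularization by a norm bound goes back to Ivanov (1962). Discontinuity is one ingredient of our lower bound, but it does not decide pointwise consistency. For example, polynomial bridges of unknown degree produce a discontinuous target that can still be estimated consistently.

**Existence of consistent procedures.** Le Cam and Schwartz (1960) and Dembo and Peres (1994) give topological criteria for consistent estimation and testing. Boeken et al. (2026) and Sutherland (2026) apply category and diagonal arguments to conditional independence testing. Our final diagonal step belongs to this tradition. The new step is to imitate laws from any convex model of unbounded type by laws from any convex model of noncompact type.

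**Table 1.** Selected results on bridge functions.

| Work | Guarantee studied | Condition on the bridges |
|---|---|---|
| Cui et al. (2024); Park et al. (2026) | Consistency, local efficiency | One fit consistent; both for efficiency |
| Kallus et al. (2021) | Error bounds | Classes of controlled complexity |
| Bennett et al. (2023) | Asymptotic normality | Controlled complexity, one source condition |
| Graham and Rotnitzky (2026) | Locally uniform inference | With and without norm or source bounds |
| This paper | Existence of doubly robust estimators | Necessary and sufficient, for convex models |

### 1.3 Contributions

- First, we construct an estimator that extends the consistency statement of Park et al. (Section 3). With a suitable dictionary, it is consistent whenever one convergent bridge fit is correct, and also in many cases where both are wrong. It agrees with PDR under the product-rate condition. This part needs no density assumption.
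- Second, we characterize the finite collections of convex bridge models that one estimator can cover (Section 4). This requires continuous proxies with a density bounded above and below and, for necessity, a condition on covariates. Double robustness is possible exactly when the two models share a type. Multiple robustness is possible exactly when it is possible for every two members of the collection.
- Third, in the same setting, we show that the extension of the PDR guarantee is the largest possible. It can be supplemented by every model of bounded type and by no other convex model.

## 2 Statistical Framework

### 2.1 Problem Statement

As in the appendix of Park et al., we set aside the treated arm. Thus $S=1$ denotes RCT controls and $S=0$ denotes the EC, with $\pi=\mathbb P(S=1)\in(0,1)$. We have $n$ independent, identically distributed subjects. The covariates $X$, the proxy $W$ and the trial-period outcome $Y_{\rm pre}$ are recorded in both cohorts. The proxy $Z$ and the untreated trend $\Delta=Y_0-Y_{\rm pre}$ are needed only in the EC. The variables $X,W,Z$ are Euclidean, and $U$ is a latent confounder.

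Let $Y_t^{s,(0,0)}$ be the untreated outcome at time $t\in\{\mathrm{pre},0\}$ under study $s$. The target is $\tau=\mathbb E[Y_0^{1,(0,0)}\mid S=1]$.

**Assumption 2.1 (Identification).** The conditions of Park et al. hold:

1. $\mathbb E[Y_t^{1,(0,0)}-Y_t^{0,(0,0)}\mid X,U]$ does not depend on $t$, and $Y_t^{s,(0,0)}\perp S\mid X,U$.
2. $\Delta\perp Z\mid U,X,S=0$ and $W\perp(S,Z)\mid U,X$.
3. The cohorts overlap given $(X,U)$, and each proxy is complete for $U$ given $X$ in the EC.

In addition, the outcomes have finite variance, and there are $d,q$ with $\mathbb E[d^2+(1-S)q^2]<\infty$ such that
$$
\mathbb E[\Delta-d(W,X)\mid Z,X,S=0]=0,\qquad \mathbb E[(1-S)q(Z,X)-S\mid W,X]=0. \tag{1}
$$

Theorem 3.7 of Park et al. then gives $\tau=\mathbb E[Y_{\rm pre}+d(W,X)\mid S=1]$. Our positive results use only this formula, (1) and the moment conditions. If the bridges are not unique, $d$ and $q$ may be any solutions.

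Let $H_W$ and $H_Z$ be the Hilbert spaces of functions of $(W,X)$ and of $(Z,X)$, with inner product $\langle f,g\rangle=\mathbb E[(1-S)fg]$. Let $Ff=\mathbb E[f(W,X)\mid Z,X,S=0]$, and let $F'$ be its adjoint. Both are contractions. The PDR score is
$$
\Phi(f,g)=S\{Y_{\rm pre}+f(W,X)\}+(1-S)g(Z,X)\{\Delta-f(W,X)\}.
$$
Applying the two equations in (1) gives the usual identity
$$
\mathbb E\,\Phi(f,g)-\pi\tau=-\langle g-q,\;F(f-d)\rangle. \tag{2}
$$
For fitted bridges $\hat d,\hat q$, which we call *pilots*, $\hat\tau^{\rm PDR}=\mathbb E_n\Phi(\hat d,\hat q)/\mathbb E_nS$.

### 2.2 Bridge Models and Their Types

Fix reference probability measures $\mu,\nu,\rho$ for $W,Z,X$, with $\mu$ and $\nu$ nonatomic. The covariate-free case corresponds to a point mass $\rho$.

**Assumption 2.2 (Density).** In the EC, $(W,Z,X)$ has a density with respect to $\mu\times\nu\times\rho$ that is bounded above and away from zero. The bounds need not be known.

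Let $\mathcal P$ be the set of laws satisfying Assumptions 2.1 and 2.2. We call a subset of a Banach space *nearly bounded* if it lies within a bounded distance of a finite-dimensional subspace.

**Definition 2.3 (Convex models).** A *convex model* $\mathcal D$ is the union of an increasing sequence of *layers* $\mathcal D_L\subset L_2(\mu\times\rho)$. Each layer is nonempty, closed, bounded, convex and symmetric about zero.

1. The model has *compact type* if every layer is precompact in $L_1(\mu\times\rho)$.
2. It has *bounded type* if $\mathcal D$ is nearly bounded in the norm $\|f\|_{1,2}=\{\int(\int|f|\,d\mu)^2d\rho\}^{1/2}$.

Models $\mathcal Q$ for functions of $(Z,X)$ are defined in the same way, with $\nu$ in place of $\mu$. We write $\mathcal P(\mathcal D,\mathcal Q)$ for the laws in $\mathcal P$ that have bridges with $d\in\mathcal D$ and $q-1\in\mathcal Q$.

The source bridge is centered at one because $q\equiv1$ for exchangeable cohorts of equal size. Without covariates, $\|\cdot\|_{1,2}$ is the $L_1$ norm. The next condition is used only for necessity.

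**Assumption 2.4 (Covariates).** If a model does not have compact type, neither does the submodel of its members that do not depend on $x$. The same holds for bounded type.

This condition is automatic without covariates. It also holds for every model in Table 2.

**Table 2.** Types of common models, for uniform reference measures on unit cubes.

| Model | Compact type | Bounded type |
|---|---|---|
| Span of finitely many bounded features | Yes | Yes |
| Hölder ball of known radius | Yes | Yes |
| Polynomials of unknown degree | Yes | No |
| Hölder space with unknown radius | Yes | No |
| Finite span plus any remainder bounded by a known $M>0$ | No | Yes |
| Additive functions with arbitrary bounded components | No | No |
| All of $L_2$ | No | No |

The entries follow from three facts. Hölder balls are compact by the Arzelà–Ascoli theorem. An infinite-dimensional linear space is never nearly bounded. A sup-norm ball contains a multiple of the Rademacher functions of one coordinate of the proxy, so it is not precompact in $L_1$.

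## 3 Proximal Estimation with Bridge Replacement

Our estimator evaluates the PDR score after replacing at most one pilot by a member of a fixed dictionary.

Let $\kappa_Z$ and $\kappa_W$ be the feature maps of Gaussian kernels on $(Z,X)$ and $(W,X)$, normalized to have norm one. Following Kallus et al. (2021), we measure violations of (1) by
$$
R_n^d(f)=\big\|\mathbb E_n[(1-S)(\Delta-f)\kappa_Z]\big\|,\qquad
R_n^q(g)=\big\|\mathbb E_n[\{(1-S)g-S\}\kappa_W]\big\|.
$$

A *dictionary* is a sequence $(d_j,q_j,\ell_j)_{j\ge1}$ of bounded Borel functions and positive integer levels. Let $N_n$ be the largest $N$ with
$$
\sum_{j=1}^{N}\big(1+\|d_j\|_\infty^2+\|q_j\|_\infty^2\big)\le n^{1/4}.
$$
Then $N_n\to\infty$. Choose $\lambda_n\to0$ with $\lambda_n\ge n^{-1/4}$, and give the pilots level zero by setting $(d_0,q_0,\ell_0)=(\hat d,\hat q,0)$. Find the smallest of the numbers
$$
R_n^d(d_j)+\lambda_n\ell_j,\qquad R_n^q(q_j)+\lambda_n\ell_j,\qquad 0\le j\le N_n, \tag{3}
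$$
breaking ties in a fixed order. If it belongs to $d_j$, put $(\tilde d,\tilde q)=(d_j,\hat q)$. If it belongs to $q_j$, put $(\tilde d,\tilde q)=(\hat d,q_j)$. The estimator is
$$
\tilde\tau=\mathbb E_n\Phi(\tilde d,\tilde q)/\mathbb E_nS.
$$

**Assumption 3.1 (Pilots).** The pilots are independent of the sample. There are $d^*\in L_2(\mathbb P)$ and $q^*\in H_Z$ such that $\|\hat d-d^*\|_{L_2(\mathbb P)}\to0$ and $\|\hat q-q^*\|\to0$ in probability.

**Assumption 3.2 (Dictionary).** For every $L$, the sets $\{Fd_j:j\ge1,\ \ell_j\le L\}$ and $\{F'q_j:j\ge1,\ \ell_j\le L\}$ are nearly bounded in $H_Z$ and $H_W$, respectively.

Assumption 3.1 is the convergence and sample-splitting requirement of Park et al. Define the best approximation error up to level $L$ by
$$
e_n(L)=\min_{0\le j\le N_n,\ \ell_j\le L}\ \min\big\{\mathbb E[(1-S)|d_j-d|],\ \mathbb E[(1-S)|q_j-q|]\big\}.
$$

**Theorem 3.3 (Bridge replacement).** Suppose Assumptions 2.1, 3.1 and 3.2 hold.

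1. If $\ell_j=1$ for all $j\ge1$ and $e_n(1)=o_P(1)$, then $\tilde\tau$ is consistent. In particular, with these levels it is consistent if $d^*=d$ or $q^*=q$. It is also consistent if either bridge is an $L_1$ limit of dictionary members under the EC law.
2. For arbitrary levels, $\tilde\tau$ is consistent if $e_n(L)=O_P(\lambda_n)$ for some $L$.
3. If $d^*=d$, $q^*=q$ and
$$
\min\big\{\|F'(\hat q-q)\|\,\|\hat d-d\|,\ \|\hat q-q\|\,\|F(\hat d-d)\|\big\}=o_P(n^{-1/2}), \tag{4}
$$
then $\mathbb P(\tilde\tau=\hat\tau^{\rm PDR})\to1$. If also $\Phi(d,q)\in L_2(\mathbb P)$ and $\|\Phi(\hat d,\hat q)-\Phi(d,q)\|_{L_2(\mathbb P)}=o_P(1)$, then $\tilde\tau$ is asymptotically linear with influence function $\psi=\{\Phi(d,q)-S\tau\}/\pi$.

Part 3 transfers the limit distribution of PDR to $\tilde\tau$. This includes its local efficiency at the laws where Park et al. identify $\psi$ as the efficient influence function.

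For an example of Part 1, choose finitely many bounded features for each bridge and a constant $M$. Let the dictionary list the sums of a rational combination of the features and a step function bounded by $M$, with rational values on rational boxes. Assumption 3.2 then holds under every law. The estimator is consistent if either pilot is correct, or if either bridge is within sup-norm distance $M$ of the span of its features. In the latter case both pilots may be wrong.

## 4 Existence of Doubly Robust Estimators

We now ask which guarantees can be achieved by any method. Consistency always means convergence in probability at each fixed law.

A *rule* is a sequence of statistics $T_n$ computed from the sample and the current pilots.

- A rule is *pilot-robust* if it is consistent at every law in $\mathcal P$, for all pilots satisfying Assumption 3.1 with $d^*=d$ or $q^*=q$. Nonrandom pilot sequences are included. This is the guarantee that Park et al. prove for PDR.
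- A rule *protects* a set of laws if it is consistent on that set for all pilots satisfying Assumption 3.1, whatever their limits.

Let $(\mathcal D^i,\mathcal Q^i)$, $i=1,\dots,K$, be pairs of convex models, and put
$$
\mathcal M=\bigcup_{i=1}^K\mathcal P(\mathcal D^i,\mathcal Q^i).
$$
Consider two conditions:

**(B)** Every pair contains a model of bounded type.

**(C)** Every pair contains a model of compact type.

**Theorem 4.1 (Exact criterion).** Suppose the models satisfy Assumption 2.4.

1. An estimator that is consistent on $\mathcal M$ exists if and only if (B) or (C) holds.
2. A pilot-robust rule that protects $\mathcal M$ exists if and only if (B) holds.
3. In the feasible cases of Parts 1 and 2, the estimator can be taken to be $\tilde\tau$, with a dictionary and penalty that depend only on the models. It protects $\mathcal M$ and satisfies Part 3 of Theorem 3.3. This part does not need Assumption 2.4.
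4. If (B) and (C) both fail, then for every estimator $T_n$ and every $c<\infty$ there is a law in $\mathcal M$ at which $\mathbb P(|T_n-\tau|>c)$ does not tend to zero.

The best worst-case asymptotic error is therefore either zero or infinite. The laws used for necessity have a two-valued trend, propensities bounded away from zero and one, complete proxies and unique bridges. Already with $\Delta=\pm1$, the conclusion of Part 4 holds for $c=1/50$.

Double robustness corresponds to the two pairs $(\mathcal D,L_2)$ and $(L_2,\mathcal Q)$. Since $L_2$ has neither type, we obtain the following result.

**Corollary 4.2 (Double robustness).** Let $\mathcal D$ and $\mathcal Q$ be convex models satisfying Assumption 2.4. There is an estimator that is consistent at every law in $\mathcal P$ with $d\in\mathcal D$ or $q-1\in\mathcal Q$ if and only if both models have compact type or both have bounded type. A pilot-robust rule protects these laws if and only if both have bounded type.

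If (B) and (C) both fail, one pair violates (B) and one pair, possibly the same, violates (C). This proves the next statement.

**Corollary 4.3 (Multiple robustness).** In the setting of Theorem 4.1, a consistent estimator on $\mathcal M$ exists if and only if one exists on the union of every two of its $K$ constituents.

**Two assumptions that cannot be combined.** A consistent estimator exists if $d$ is assumed to be a polynomial. Another exists if $|q-1|\le M$ is assumed for a known $M>0$. By Corollary 4.2, no estimator is consistent whenever one of these two statements holds. Double robustness becomes possible if the degree of the polynomial is bounded in advance. It also becomes possible if the bound on $q$ is replaced by Hölder smoothness with unknown radius.

The reason is that a weak association in the data can have two explanations. It may come from large bridges acting through a weak direction of $F$. It may instead come from small, rapidly oscillating bridges that the sample has not yet resolved. The two explanations give different values of $\tau$. An estimator that is consistent on a model of unbounded type must eventually accept the first. A model of noncompact type contains a single law under which this decision is wrong infinitely often.

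**What is lost under (C).** If (C) holds and (B) fails, Part 2 shows that pilot-robustness must be given up. The loss concerns only pilots that converge arbitrarily slowly. The penalty $\lambda_n$ may be replaced by any larger sequence tending to zero. By Part 2 of Theorem 3.3, $\tilde\tau$ then remains consistent whenever one pilot is consistent at that prespecified rate.

## 5 Discussions

For convex bridge models, double robustness comes from compactness or from boundedness modulo finitely many parameters. One estimator cannot rely on the first for one guarantee and on the second for another, unless one of the two properties is common to both. The same criterion gives the exact extent to which the consistency statement of Park et al. can be enlarged.

The results have several limits. They concern pointwise consistency, and they give no rate or confidence interval when both pilots are wrong. The dictionaries establish attainability and are not designed for fast computation. The laws used for necessity have densities with no prescribed smoothness, so smoothness assumptions on the whole observed law could change the criterion.

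Finally, some condition such as Assumption 2.4 is needed. If $d$ is assumed to depend on $X$ alone, it is a regression function and can be estimated without further restrictions (Stone, 1977). Classifying all models with covariates, and nonconvex models, remains open.

## A Notation

Expectations of random functions integrate over a new observation, with the functions held fixed. The symbol $\rightharpoonup$ denotes weak convergence in a Hilbert space. In Appendix B, inner products are those of $H_W$ and $H_Z$. In Appendix D, inner products and the norms $\|\cdot\|_p$ refer to $\mu$ or $\nu$, and "mean zero" refers to the same measures.

## B Proof of Theorem 3.3

**Lemma B.1.** Let $J$ be a bounded injective linear map between Hilbert spaces, and let $C$ be a nearly bounded subset of its domain. For every $v$ and $\varepsilon>0$ there is $\delta>0$ such that $h\in C$ and $\|Jh\|\le\delta$ imply $\|h\|\le1/\delta$ and $|\langle v,h\rangle|\le\varepsilon$.

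*Proof.* It suffices to show that any sequence $h_i\in C$ with $Jh_i\to0$ is bounded and weakly null. Write $h_i=u_i+b_i$, with $u_i$ in a fixed finite-dimensional space and $b_i$ bounded. Then $Ju_i$ is bounded. Since $J$ is bounded below on that space, $u_i$ and $h_i$ are bounded. Every weak limit point $h$ satisfies $Jh=0$, so $h_i\rightharpoonup0$. ∎

Define $J_Zh=\mathbb E[(1-S)h\kappa_Z]$ on $H_Z$, and define $J_W$ on $H_W$ in the same way. These maps have norm at most one. They are injective because a finite signed measure is determined by its convolution with a Gaussian. By (1), the population versions of the two losses satisfy
$$
\begin{aligned}
R^d(f)&=\|J_ZF(f-d)\|\le\mathbb E[(1-S)|f-d|],\\
R^q(g)&=\|J_WF'(g-q)\|\le\mathbb E[(1-S)|g-q|].
\end{aligned} \tag{5}
$$

**Sampling error.** For $j\ge1$, the centered empirical means inside $R_n^d(d_j)$ and $R_n^q(q_j)$ have mean squared norm at most a constant times $(1+\|d_j\|_\infty^2+\|q_j\|_\infty^2)/n$. These bounds sum to $O(n^{-3/4})$ over $1\le j\le N_n$. For $j=0$, the conditional mean squared norm is $O_P(1/n)$. Hence
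$$
\max_{0\le j\le N_n}\big\{|R_n^d(d_j)-R^d(d_j)|+|R_n^q(q_j)-R^q(q_j)|\big\}=O_P(n^{-3/8})=o_P(\lambda_n). \tag{6}
$$

We also claim that
$$
(\mathbb E_n-\mathbb E)\Phi(\tilde d,\tilde q)=o_P(1). \tag{7}
$$
There are three kinds of candidate pairs.

- For $(\hat d,q_j)$ with $j\ge1$, the conditional second moment of the score is at most $(1+\|q_j\|_\infty^2)\,O_P(1)$, uniformly in $j$. The same summation applies.
- For $(d_j,\hat q)$ with $j\ge1$, write $\Phi(d_j,\hat q)=\Phi(0,\hat q)+d_j\{S-(1-S)\hat q\}$. The second term is handled by the same summation.
- By the Cauchy–Schwarz inequality, $\Phi(0,\hat q)$ and $\Phi(\hat d,\hat q)$ converge in $L_1(\mathbb P)$, in probability, to $\Phi(0,q^*)$ and $\Phi(d^*,q^*)$. The law of large numbers and the conditional Markov inequality handle these two terms.

This proves (7).

**The selected candidate.** Let $M_n$ be the minimum in (3), and let $\hat\ell$ be the selected level. By (5) and (6), for each fixed $L$,
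$$
\lambda_n\hat\ell\le M_n\le e_n(L)+L\lambda_n+o_P(\lambda_n).
$$
In Part 1, $\hat\ell\le1$ and $M_n=o_P(1)$. In Part 2, $M_n=O_P(\lambda_n)$. In both cases $\hat\ell=O_P(1)$, and by (6) the population loss of the selected candidate is $o_P(1)$.

**Bias.** Fix $L$ and $\varepsilon>0$. Let $C$ be the union of $\{F(d_j-d):j\ge1,\ \ell_j\le L\}$ and the closed unit ball around $F(d^*-d)$. This set is nearly bounded. Apply Lemma B.1 with $J=J_Z$ and $v=q^*-q$ to obtain $\delta$.

Suppose that a trend candidate is selected, and that $\hat\ell\le L$, $\|\hat d-d^*\|\le1$ and $R^d(\tilde d)\le\delta$. Then $h=F(\tilde d-d)\in C$ and $\tilde q=\hat q$, so
$$
|\langle\tilde q-q,h\rangle|\le\|\hat q-q^*\|/\delta+\varepsilon.
$$
If a source candidate is selected, use $J_W$, $h=F'(\tilde q-q)$ and $v=d^*-d$ in the same way. Letting $n\to\infty$, and then $\varepsilon\to0$ and $L\to\infty$, shows that the right side of (2) at $(\tilde d,\tilde q)$ is $o_P(1)$. With (7), this proves Parts 1 and 2.

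**Agreement with PDR.** Since $F$ and $F'$ are contractions, (4) implies
$$
\min\{\|F(\hat d-d)\|,\ \|F'(\hat q-q)\|\}=o_P(n^{-1/4}).
$$
By (5) and (6), one pilot has objective below $\lambda_n$ with probability tending to one. Every dictionary member has objective at least $\lambda_n$. Thus $(\tilde d,\tilde q)=(\hat d,\hat q)$ with probability tending to one.

Under the additional moment conditions, (2), (4) and the conditional Chebyshev inequality give $\mathbb E_n\{\Phi(\hat d,\hat q)-\Phi(d,q)\}=o_P(n^{-1/2})$. Therefore $\tilde\tau-\tau=\mathbb E_n\psi+o_P(n^{-1/2})$. ∎

## C Proof of Theorem 4.1: Sufficiency

Under Assumption 2.2, the norms of $H_W$ and $H_Z$ are equivalent to the reference $L_2$ norms. Moreover, $|Ff(z,x)|$ is at most a constant times $\int|f(w,x)|\,d\mu(w)$. Hence $F$ extends to a bounded map from the norm $\|\cdot\|_{1,2}$ into $H_Z$. The same holds for $F'$.

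For a nonempty subset of a reference $L_2$ space, an *approximating sequence* is a sequence of bounded functions, each within $L_2$ distance one of the set, whose closure contains the set. Such sequences exist by separability.

**Case (B).** Let $\mathcal D$ be the union of $\{0\}$ and those $\mathcal D^i$ that have bounded type. Define $\mathcal Q$ likewise. Finite unions of nearly bounded sets are nearly bounded. Take approximating sequences $(d_j)$ for $\mathcal D$ and $(q_j)$ for $1+\mathcal Q$, with all levels equal to one and $\lambda_n=n^{-1/4}$. Assumption 3.2 holds at every law in $\mathcal P$.

At each law in $\mathcal M$, either $d\in\mathcal D$ or $q-1\in\mathcal Q$, so $e_n(1)\to0$. The same holds in probability when one pilot is consistent. By Part 1 of Theorem 3.3, $\tilde\tau$ protects $\mathcal M$ and is pilot-robust.

**Case (C).** Let $\mathcal D_L$ be the union of $\{0\}$ and the $L$th layers of those $\mathcal D^i$ that have compact type. Define $\mathcal Q_L$ likewise. For each $L$, take approximating sequences for $\mathcal D_L$ and $1+\mathcal Q_L$, assign them level $L$, and merge all levels into one dictionary. Each level is bounded in $L_2$, so Assumption 3.2 holds.

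Let $\varepsilon_n(L)$ be the supremum, over the members of $\mathcal D_L$ and of $1+\mathcal Q_L$, of the reference $L_1$ distance to the corresponding level-$L$ entries with index at most $N_n$. Set it to infinity if there are no such entries. Precompactness gives $\varepsilon_n(L)\to0$ for each $L$. Put
$$
\lambda_n=n^{-1/4}+\sum_{L\ge1}2^{-L}\min\{1,\varepsilon_n(L)\}.
$$
Then $\lambda_n\to0$, and $\varepsilon_n(L)=O(\lambda_n)$ for each $L$. At each law in $\mathcal M$, either $d\in\mathcal D_L$ or $q-1\in\mathcal Q_L$ for some $L$. Part 2 of Theorem 3.3 therefore shows that $\tilde\tau$ protects $\mathcal M$.

In both cases, the constant pilots $\hat d=0$ and $\hat q=1$ give an estimator that uses only the sample. Part 3 of Theorem 3.3 applies to both dictionaries. ∎

## D Proof of Theorem 4.1: Necessity

By Assumption 2.4, we may restrict every model to functions that do not depend on $x$. We take $X\sim\rho$ independent of all other variables and suppress it.

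### D.1 Consequences of the Two Types

**Lemma D.1.** Let $\mathcal D\subset L_2(\mu)$ be nonempty, symmetric and convex, and not nearly bounded in $L_1(\mu)$. For any bounded $g_1,\dots,g_k$, the set of $f\in\mathcal D$ orthogonal to all the $g_i$ is unbounded in $L_1(\mu)$.

*Proof.* Put $Af=(\langle g_i,f\rangle)_{i\le k}$, and suppose $\mathcal D\cap\ker A$ is bounded. Choose $c_1,\dots,c_l\in\mathcal D$ whose images form a basis of the span of $A\mathcal D$. If $f\in\mathcal D$ and $Af=\sum t_iAc_i$, then
$$
\frac{f-\sum t_ic_i}{1+\sum|t_i|}\in\mathcal D\cap\ker A.
$$
Consequently, for some constant $R$,
$$
\|f\|_1\le R(1+|Af|). \tag{8}
$$
This inequality extends to the $L_1$ closure $C$ of $\mathcal D$.

Let $E=\{e:te\in C\text{ for all }t\in\mathbb R\}$. It is a linear space, and $C+E=C$ because $C$ is closed and convex. By (8), $\|e\|_1\le R|Ae|$ on $E$, so $\dim E\le k$. Also $C=E+C_0$, where $C_0=\{f\in C:Af\perp AE\}$. We show that $C_0$ is bounded, which contradicts the hypothesis.

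If $C_0$ is unbounded, (8) gives $f_i\in C_0$ with $|Af_i|\to\infty$. Put $u_i=f_i/|Af_i|$. Along a subsequence, $Au_i\to v$ with $|v|=1$ and $v\perp AE$. For fixed $t>0$ and large $i,j$, both $tu_i$ and $t(u_i-u_j)/2$ lie in $C$. Thus
$$
\|u_i-u_j\|_1\le R\,(2/t+|Au_i-Au_j|).
$$
So $(u_i)$ is Cauchy, and its limit $e$ lies in $E$. Then $v=Ae\in AE$, which is impossible. ∎

**Lemma D.2.** Let $C\subset L_2(\mu)$ be bounded, symmetric and convex, and not precompact in $L_1(\mu)$. There are $\eta>0$ and mean-zero functions $D_i\in C$ and $\phi_i$ such that
$$
\|\phi_i\|_\infty\le1,\qquad D_i\rightharpoonup0,\qquad\phi_i\rightharpoonup0,\qquad\langle\phi_i,D_i\rangle=\eta.
$$

*Proof.* Choose a sequence in $C$ with pairwise $L_1$ distances at least $2c>0$, and pass to a weakly convergent subsequence. Half-differences of consecutive terms give $h_i\in C$ with $h_i\rightharpoonup0$ and $\|h_i\|_1\ge c$.

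If every member of $C$ has mean zero, put $D_i=h_i$. Otherwise fix $h\in C$ with nonzero mean, and put $D_i=(h_i-t_ih)/2$, where $t_i=\int h_i/\int h\to0$. In both cases $D_i\in C$ for large $i$, $D_i$ has mean zero, $D_i\rightharpoonup0$, and $\liminf\|D_i\|_1\ge c/2$.

Along a subsequence, $\operatorname{sgn}D_i\rightharpoonup\sigma$ with $|\sigma|\le1$. Subtract from $(\operatorname{sgn}D_i-\sigma)/4$ its mean. The result is bounded by one and weakly null. Its inner product with $D_i$ is $(\|D_i\|_1-\langle\sigma,D_i\rangle)/4$, which exceeds $c/10$ for large $i$. Scaling it down gives $\phi_i$ with $\eta=c/10$. ∎

### D.2 A Family of Causal Models

A *channel* for $\mu$ is a sequence $a=(a_j)_{j\ge1}$ of mean-zero bounded functions with $\|a\|=\sum_j\|a_j\|_\infty<\infty$. Channels form a Banach space. Call $a$ *complete* if the map $h\mapsto(\langle a_j,h\rangle)_j$, from mean-zero $L_2(\mu)$ into $\ell_2$, is injective and has dense range.

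**Lemma D.3.** There are countably many dense open sets of channels whose intersection consists of complete channels. In particular, complete channels are dense.

*Proof.* Fix $\varepsilon>0$ and a bounded mean-zero $h$. The set of $a$ for which $h$ is at $L_2$ distance less than $\varepsilon$ from the span of the $a_j$ is open. It is dense, because a late entry can be replaced by a small multiple of $h$.

Next fix $i$. The set of $a$ for which the $i$th unit vector is at distance less than $\varepsilon$ from the range of the map is also open. It is dense, because we can truncate $a$ after at least $i$ entries and perturb those entries to be linearly independent.

Let $\varepsilon$ range over reciprocals of integers, $i$ over the integers, and $h$ over a countable set dense in mean-zero $L_2(\mu)$. The intersection consists of complete channels, and it is dense by Baire's theorem. ∎

Fix $\Lambda\ge1$. A parameter $\xi=(a,b,f,g)$ consists of channels $a$ for $\mu$ and $b$ for $\nu$, and mean-zero functions $f\in L_2(\mu)$ and $g\in L_2(\nu)$. Put $m_j=\langle a_j,f\rangle$ and $\omega_j=\langle b_j,g\rangle$. Call $\xi$ *admissible* if
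$$
\|a\|\le\tfrac12,\qquad\|b\|\le\tfrac12,\qquad\sum_j|m_j|\le\tfrac\Lambda2,\qquad\sum_j|\omega_j|\le\tfrac12.
$$

Let $\theta_1,\theta_2,\dots$ be the nonconstant Walsh functions on $[0,1]$. They take the values $\pm1$ and, together with the constant, form an orthonormal basis. For admissible $\xi$, define a law $P_\xi$ as follows.

- Each cohort has probability $1/2$. The confounder $U$ is uniform in the EC and has density $1+\sum_j\omega_j\theta_j(u)$ in the RCT.
- Given $U=u$ and $S$, the pair $(W,\Delta^\circ)$, with $\Delta^\circ\in\{-\Lambda,\Lambda\}$, has the following density with respect to $\mu$ and counting measure:
$$
\tfrac12\Big\{1+\sum_j\theta_j(u)a_j(w)+\frac{y}{\Lambda^2}\sum_jm_j\theta_j(u)\Big\},\qquad y=\pm\Lambda.
$$
- Given $(U,S)$, the proxy $Z$ is independent of this pair. It has density $1+\sum_j\theta_j(u)b_j(z)$ in the EC and law $\nu$ in the RCT.
- $Y_0^{s,(0,0)}=\Delta^\circ$ for both $s$, and all other potential outcomes are zero.

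Admissibility makes all these densities nonnegative. Conditions 1 and 2 of Assumption 2.1 hold by construction, and $\mathbb P(S=1\mid U)\in[1/3,3/5]$. Define
$$
k(w,z)=1+\sum_ja_j(w)b_j(z),\qquad r(z)=\sum_jm_jb_j(z),\qquad\alpha(w)=1+\sum_j\omega_ja_j(w).
$$
Integrating out $U$ shows that $(W,Z,\Delta)$ has EC density $\{k(w,z)+y\,r(z)/\Lambda^2\}/2$, and that $W$ has RCT density $\alpha$. The observed density is therefore an affine function of $(k,r,\alpha)$. This remains true if $Z$ is recorded in the RCT.

We have $3/4\le k\le5/4$, and
$$
r(z)=\int k(w,z)f(w)\,d\mu(w),\qquad\alpha(w)=\int k(w,z)\{1+g(z)\}\,d\nu(z). \tag{9}
$$
Thus $d=f$ and $q=1+g$ solve (1), and $\tau(\xi)=\sum_jm_j\omega_j$.

Suppose that both channels are complete. For $v=v_0+\sum_jv_j\theta_j$, we have $\mathbb E[v(U)\mid W,S=0]=v_0+\sum_jv_ja_j(W)$. By the dense-range property, this vanishes only if $v=0$. The same holds for $Z$, so $P_\xi\in\mathcal P$. Also $Fh=\int h\,d\mu+\sum_j\langle a_j,h\rangle b_j$ vanishes only if $h=0$, and similarly for $F'$. The bridges are therefore unique.

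### D.3 Imitating Large Bridges

Let $\mathcal D$ and $\mathcal Q$ be models that do not have compact type. Let $\mathcal D^\sharp$ and $\mathcal Q^\sharp$ be models that do not have bounded type.

Choose a layer of $\mathcal D$ that is not precompact, and scale it down until its members have $L_2$ norm at most $1/4$. Let $K_d$ be the set of its mean-zero members. Define $K_q$ from $\mathcal Q$ in the same way. Put
$$
\mathcal X=\{(a,b,f,g):\ \|a\|<\tfrac14,\ \|b\|<\tfrac14,\ f\in K_d,\ g\in K_q\}.
$$
With the channel norms and the $L_2$ norms, $\mathcal X$ is an open subset of a complete metric space. On $\mathcal X$, both $\sum|m_j|$ and $\sum|\omega_j|$ are at most $1/16$. Every parameter in $\mathcal X$ is therefore admissible and satisfies $|\tau(\xi)|\le1/256$.

Write $P_\xi^n$ for the law of $n$ observations. The triple $(k,r,\alpha)$ depends continuously on $\xi$ in the sup norm, so $P_\xi^n(A)$ is continuous in $\xi$ for every event $A$.

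**Lemma D.4.** Let $\mathcal O\subset\mathcal X$ be nonempty and open. There is an admissible $\xi^\sharp$ with
$$
P_{\xi^\sharp}\in\mathcal P(\mathcal D^\sharp,\mathcal Q^\sharp),\qquad\tau(\xi^\sharp)>\Lambda/20,
$$
and a sequence $\xi_i\in\mathcal O$ such that $P_{\xi_i}^n(A)\to P_{\xi^\sharp}^n(A)$ for every $n$ and every event $A$.

*Proof.* **Step 1: a base point.** By shrinking $f$ and $g$ slightly, we find $\xi=(a,b,f,g)\in\mathcal O$ with $f\in(1-t)K_d$ and $g\in(1-t)K_q$ for some $t\in(0,1)$. Choose $\varepsilon>0$ with $\max(\|a\|,\|b\|)+\varepsilon<1/4$, such that $\mathcal O$ contains every point of $\mathcal X$ whose four components are within $\varepsilon$ of those of $\xi$. Decrease $t$ so that $t\le\varepsilon$.

By Lemma D.2, there are weakly null mean-zero sequences $D_i\in tK_d$, $Q_i\in tK_q$, $\phi_i$ and $\chi_i$, with $\|\phi_i\|_\infty,\|\chi_i\|_\infty\le1$ and
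$$
\langle\phi_i,D_i\rangle=\langle\chi_i,Q_i\rangle=\eta>0.
$$
A common value $\eta$ is obtained by scaling down $\phi_i$ or $\chi_i$. Put $s=\varepsilon/4$ and $\delta=\min(s,s^2\eta)$.

**Step 2: a nearby law with a different target.** Let $\gamma>0$ be small. Choose $j_0$ with $\sum_{j\ge j_0}(\|a_j\|_\infty+\|b_j\|_\infty)<\gamma$, and set
$$
m_j^\sharp=m_j+\tfrac\Lambda4\mathbf 1\{j=j_0\},\qquad\omega_j^\sharp=\omega_j+\tfrac14\mathbf 1\{j=j_0\}.
$$
Then $\sum|m_j^\sharp|<\Lambda/2$ and $\sum|\omega_j^\sharp|<1/2$.

By Lemma D.1, there is $f^\sharp\in\mathcal D^\sharp$ that is orthogonal to $1,a_1,\dots,a_{j_0-1}$ and has $\|f^\sharp\|_1>1/\gamma$. Let $\sigma=\operatorname{sgn}f^\sharp-\int\operatorname{sgn}f^\sharp\,d\mu$, and define
$$
a_j^\sharp=a_j+\frac{m_j^\sharp-\langle a_j,f^\sharp\rangle}{\|f^\sharp\|_1}\,\sigma.
$$
Since $\langle\sigma,f^\sharp\rangle=\|f^\sharp\|_1$ and $|\sigma|\le2$, we obtain
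$$
\langle a_j^\sharp,f^\sharp\rangle=m_j^\sharp,\qquad\|a^\sharp-a\|\le(\Lambda+2)\gamma.
$$
In the same way we find $g^\sharp\in\mathcal Q^\sharp$ and $b^\sharp$ with $\langle b_j^\sharp,g^\sharp\rangle=\omega_j^\sharp$ and $\|b^\sharp-b\|\le3\gamma$.

For $\xi^\sharp=(a^\sharp,b^\sharp,f^\sharp,g^\sharp)$, we have
$$
r^\sharp-r=\sum_jm_j^\sharp(b_j^\sharp-b_j)+\tfrac\Lambda4b_{j_0},\qquad
\alpha^\sharp-\alpha=\sum_j\omega_j^\sharp(a_j^\sharp-a_j)+\tfrac14a_{j_0}.
$$
Both differences are $O(\gamma)$ in the sup norm. Since $|m_{j_0}|,|\omega_{j_0}|\le\gamma$, we also have $\tau(\xi^\sharp)=\tau(\xi)+\Lambda/16+O(\gamma)$.

For small $\gamma$, it follows that $\xi^\sharp$ satisfies the admissibility inequalities strictly, that $\tau(\xi^\sharp)>\Lambda/20$, and that
$$
\|a^\sharp-a\|+\|b^\sharp-b\|+\|r^\sharp-r\|_\infty+\|\alpha^\sharp-\alpha\|_\infty<\delta. \tag{10}
$$
With $f^\sharp$ and $g^\sharp$ fixed, these strict inequalities persist under small changes of the channels. By Lemma D.3 we may therefore take both channels complete, with $k^\sharp,r^\sharp,\alpha^\sharp$ recomputed accordingly. Then $P_{\xi^\sharp}\in\mathcal P(\mathcal D^\sharp,\mathcal Q^\sharp)$.

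**Step 3: imitation inside $\mathcal O$.** The amounts by which the base bridges fail to solve (9) at $\xi^\sharp$ are
$$
\bar r=r^\sharp-\sum_j\langle a_j^\sharp,f\rangle b_j^\sharp,\qquad
\bar\alpha=\alpha^\sharp-1-\sum_j\langle b_j^\sharp,g\rangle a_j^\sharp.
$$
Both have mean zero. By (10),
$$
\|\bar r\|_\infty\le\|r^\sharp-r\|_\infty+\|f\|_1\big(\|a^\sharp-a\|\,\|b^\sharp\|+\|a\|\,\|b^\sharp-b\|\big)\le\delta,
$$
and likewise $\|\bar\alpha\|_\infty\le\delta$.

Form channels $a^{(i)},b^{(i)}$ from $a^\sharp,b^\sharp$ by replacing two entries:
$$
\big(a^{(i)}_{2i},\,b^{(i)}_{2i}\big)=\Big(s\phi_i,\ \frac{\bar r}{s\eta}\Big),\qquad
\big(a^{(i)}_{2i+1},\,b^{(i)}_{2i+1}\big)=\Big(\frac{\bar\alpha}{s\eta},\ s\chi_i\Big).
$$
Put $\xi_i=(a^{(i)},b^{(i)},f+D_i,g+Q_i)$. The removed entries tend to zero, so
$$
\|a^{(i)}-a\|\le\delta+s+\frac{\delta}{s\eta}+o(1)\le\tfrac34\varepsilon+o(1),
$$
and the same bound holds for $b^{(i)}$. By convexity, $f+D_i\in K_d$ and $g+Q_i\in K_q$. Hence $\xi_i\in\mathcal O$ for large $i$.

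Uniformly in $(w,z)$,
$$
k_i(w,z)=k^\sharp(w,z)+\eta^{-1}\{\phi_i(w)\bar r(z)+\bar\alpha(w)\chi_i(z)\}+o(1).
$$
Thus $k_i\rightharpoonup k^\sharp$. By (9) and $\langle\phi_i,D_i\rangle=\eta$,
$$
r_i=\int k^\sharp f\,d\mu+\bar r+\Big[\int k^\sharp D_i\,d\mu+\frac{\langle\phi_i,f\rangle}{\eta}\,\bar r+\frac{\langle\bar\alpha,f+D_i\rangle}{\eta}\,\chi_i\Big]+o(1).
$$
The first two terms sum to $r^\sharp$, and every term in brackets is weakly null. Hence $r_i\rightharpoonup r^\sharp$. The same calculation with $1+g+Q_i$ gives $\alpha_i\rightharpoonup\alpha^\sharp$.

The observed densities are therefore uniformly bounded and converge weakly in $L_2$ of a fixed finite measure. Their $n$-fold products converge against product functions. Such functions have dense span, so the products also converge weakly. Integrating over $A$ completes the proof. ∎

### D.4 Completion of the Proof

**Proposition D.5.** Let the four models be as in Appendix D.3, and fix $c>0$ and $\Lambda\ge1$. Suppose a rule satisfies $\mathbb P(|T_n-\tau|>c)\to0$ at every law $P_\xi\in\mathcal P(\mathcal D^\sharp,\mathcal Q^\sharp)$, for every pair of nonrandom square-integrable pilots that do not change with $n$. Then there are a law $P_\xi\in\mathcal P(\mathcal D,\mathcal Q)$ and nonrandom pilots converging to both of its bridges, such that
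$$
\limsup_n P_\xi^n\big(T_n-\tau>\Lambda/20-c-1/256\big)=1.
$$

*Proof.* By Lemma D.3, there are dense open sets $\mathcal G_1,\mathcal G_2,\dots\subset\mathcal X$ such that both channels are complete on their intersection. Let $\mathcal O_1$ be an open ball whose closure in the ambient complete space lies in $\mathcal X$, and put $n_0=0$.

Given $\mathcal O_l$, choose any point in it and let $(d^{l},q^{l})$ be its bridges. Apply Lemma D.4 to $\mathcal O_l$. By the hypothesis at $\xi^\sharp$, there is $n_l>n_{l-1}$ such that the event
$$
A_l=\{T_{n_l}>\Lambda/20-c\ \text{ when the pilots are }(d^l,q^l)\}
$$
has probability greater than $1-1/l$ under $P_{\xi^\sharp}^{n_l}$. The same inequality holds at some $\xi_i\in\mathcal O_l$, and by continuity it holds on a neighborhood of $\xi_i$. Choose an open ball $\mathcal O_{l+1}$ of radius less than $1/l$ whose closure lies in this neighborhood and in $\mathcal O_l\cap\mathcal G_l$.

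The nested balls have a common point $\xi$. Its channels are complete, so $P_\xi\in\mathcal P(\mathcal D,\mathcal Q)$. Use the pilots $(d^l,q^l)$ for $n_{l-1}<n\le n_l$. They converge in $L_2$ to the bridges of $\xi$. Finally, $P_\xi^{n_l}(A_l)>1-1/l$ for every $l$, and $\tau(\xi)\le1/256$. ∎

**Parts 1 and 4.** If (B) fails, some pair $(\mathcal D^\sharp,\mathcal Q^\sharp)$ has no member of bounded type. If (C) fails, some pair $(\mathcal D,\mathcal Q)$ has no member of compact type. Regard an estimator as a rule that ignores its pilots. Given $c>0$, choose $\Lambda$ with $\Lambda/20-c-1/256>c$; for $c=1/50$ we may take $\Lambda=1$.

Either the hypothesis of Proposition D.5 fails at a law in $\mathcal P(\mathcal D^\sharp,\mathcal Q^\sharp)$, or its conclusion holds at a law in $\mathcal P(\mathcal D,\mathcal Q)$. In both cases, $\mathbb P(|T_n-\tau|>c)$ fails to tend to zero at a law in $\mathcal M$.

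**Part 2.** Suppose (B) fails and a rule protects $\mathcal M$. Take $(\mathcal D^\sharp,\mathcal Q^\sharp)$ as above, and let $\mathcal D$ and $\mathcal Q$ be the sup-norm unit balls. These do not have compact type, because $\mu$ and $\nu$ are nonatomic. Proposition D.5, with $c=1/50$ and $\Lambda=1$, gives a law in $\mathcal P$ at which both pilots are consistent and the rule is not. The rule is therefore not pilot-robust.

Together with Appendix C, this proves Theorem 4.1. ∎
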